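\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\pmin}{\pi_{\mathrm{min}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tav}[1]{\bar t_{\mathrm{mix}}^{(#1)}(\varepsilon,P)}
\newcommand{\twc}[1]{t_{\mathrm{mix}}^{(#1)}(\varepsilon,P)}

\title{A short proof of the spectral bounds on $\alpha$-divergence mixing times of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang and Choi bounded the $\pi$-weighted $\alpha$-divergence mixing time of a finite reversible Markov chain from above and below in terms of the absolute spectral gap. We give a short proof of their theorem, with the original hypotheses and constants, from Taylor's formula and the spectral theorem. A single identity yields both bounds for every order $\alpha$, so that R\'enyi divergence, total variation distance and Pinsker's inequality drop out of the argument. As an application, we remove the dependence on the spectral gap from their comparison of average and worst-case mixing times.
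\end{abstract}

\section{Introduction}

How long must a reversible Markov chain run before its $\alpha$-divergence from equilibrium, averaged over the starting state, falls below $\varepsilon$? The main theorem of \citet[Theorems 1.1 and 4.3]{WC} answers this question in terms of the absolute spectral gap. The purpose of this note is to prove that theorem more simply.

Let $P$ be an irreducible, aperiodic, $\pi$-reversible transition matrix on a finite set $\X$, and let $\Pi(x,y):=\pi(y)$. For $\alpha\in(0,1)\cup(1,+\infty)$, the quantity in question is the first time $\tav{D_\alpha}$ at which
$$D_\alpha(P^t\|\Pi)=\frac{1}{\alpha-1}\sum_{x,y\in\X}\pi(x)\pi(y)\left(\left(\frac{P^t(x,y)}{\pi(y)}\right)^\alpha-1\right)$$
is less than $\varepsilon$. The constants of Wang and Choi are
\begin{equation}\label{eq:constants}
(b_\alpha,c_\alpha):=\begin{cases}
\left(\frac18,\ \frac{2\alpha}{\alpha-1}\right), & \text{if }\alpha>1,\\[4pt]
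\left(\frac{\alpha}{16},\ \frac{8\alpha}{1-\alpha}\right), & \text{if }0<\alpha<1.
\end{cases}
\end{equation}

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Write $\gamma_*$ for the absolute spectral gap of $P$ and $\pmin:=\min_x\pi(x)$. For $\varepsilon$ below a threshold depending only on $\alpha$,
$$\frac{1}{2\ln\frac{1}{1-\gamma_*}}\ln\frac{b_\alpha\pmin^2}{\varepsilon}\le\tav{D_\alpha}\le\frac{1}{\gamma_*}\ln\frac{c_\alpha}{\pmin\,\varepsilon}.$$
\end{theorem}

The original proof, which is the only earlier one we know, treats the two bounds by unrelated arguments. The upper bound comes from two separate chains of estimates, one for $\alpha>1$ and one for $\alpha<1$. The lower bound passes from $D_\alpha$ to the R\'enyi divergence, then to the average total variation distance, then to the worst-case total variation distance, and finally to the eigenvalues. It relies on the monotonicity of the R\'enyi divergence in its order and on Gilardoni's extension of Pinsker's inequality \citep[see][Theorem 31]{vEH}.

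Our contribution is \textbf{to read both bounds, for all $\alpha$ at once, from one Taylor remainder}. There are two steps.
\begin{itemize}
\item After symmetrization, $P^t-\Pi$ has operator norm $(1-\gamma_*)^t$. This norm lies between the largest entry and the Frobenius norm (Proposition \ref{prop:norm}).
\item By Taylor's formula, $D_\alpha(P^t\|\Pi)$ is a weighted sum of the squared entries of the same matrix. The weights are bounded in one line from each side (Proposition \ref{prop:decay}).
\end{itemize}
It then remains to substitute a value of $t$. The same estimate gives \textbf{a comparison of average and worst-case mixing times with absolute constants}, which strengthens the companion result \citep[Theorems 1.2 and 4.4]{WC}.

\begin{theorem}[Informal version of Theorem \ref{thm:compare}]
For $\varepsilon$ below a threshold depending only on $\alpha$ and $\pmin$, the worst-case mixing time $\twc{D_\alpha}$ satisfies
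$$\tfrac14\,\twc{D_\alpha}\le\tav{D_\alpha}\le\twc{D_\alpha}.$$
\end{theorem}

Both tools are classical, and we claim only the shorter route. The entrywise bound in the first step is \citep[Eq.~12.13]{LP}, which Wang and Choi also use. Comparing an $f$-divergence with the $\chi^2$-divergence is a standard technique, see for example \citep{SV,Mel}. Closest in method are \citet[Theorem 31 and Proposition 53]{GZB}, who obtain such comparisons from Taylor's theorem and also bound $f$-divergence mixing times from above, building on \citet{MZ}. The remainder that we use also appears in the bounds of \citet[Proposition 2]{VEG} on R\'enyi contraction coefficients. For the Kullback--Leibler divergence, \citet[Theorem 5.4]{Jad} derives a spectral lower bound from a Taylor expansion with a third-order correction. For total variation, a spectral upper bound on the average mixing time is given by \citet[Lemma 2.2]{WA}. None of these results is assumed below.

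Section \ref{sec:def} fixes the notation, and Section \ref{sec:prop} carries out the two steps. The spectral bounds are deduced in Section \ref{sec:spectral} and the comparison in Section \ref{sec:compare}.

\section{Basic definitions}\label{sec:def}

Throughout, $2\le|\X|<\infty$, $\alpha\in(0,1)\cup(1,+\infty)$, $\varepsilon>0$, and $t$ is a positive integer. The transition matrix $P$ is irreducible and aperiodic, and $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$. Its eigenvalue $1$ is therefore simple, and the largest modulus $\lambda_*$ of the remaining eigenvalues is less than $1$. The absolute spectral gap is $\gamma_*:=1-\lambda_*$. Note that $0<\pmin\le\frac12$. We keep the notation of \citet{WC}.

\begin{definition}[Divergences from equilibrium]
Let $f(u):=\frac{u^\alpha-1}{\alpha-1}$. For a probability measure $\mu$ on $\X$, put $\widetilde D_\alpha(\mu\|\pi):=\sum_y\pi(y)f\big(\mu(y)/\pi(y)\big)$. The average and worst-case $\alpha$-divergences at time $t$ are
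\begin{align*}
D_\alpha(P^t\|\Pi)&:=\sum_x\pi(x)\widetilde D_\alpha(P^t(x,\cdot)\|\pi),\\
d^{(D_\alpha)}(t)&:=\max_x\widetilde D_\alpha(P^t(x,\cdot)\|\pi).
\end{align*}
Replacing $f(u)$ by $|u-1|/2$ defines $\TV(P^t,\Pi)$ and $d^{(\TV)}(t)$. The R\'enyi versions are $R_\alpha(P^t\|\Pi):=\psi(D_\alpha(P^t\|\Pi))$ and $d^{(R_\alpha)}(t):=\psi(d^{(D_\alpha)}(t))$, where $\psi(u):=\frac{1}{\alpha-1}\ln(1+(\alpha-1)u)$.
\end{definition}

\begin{definition}[Mixing times]
The $\pi$-weighted and worst-case $\alpha$-divergence mixing times are
\begin{align*}
\tav{D_\alpha}&:=\inf\{t\ge1:D_\alpha(P^t\|\Pi)<\varepsilon\},\\
\twc{D_\alpha}&:=\inf\{t\ge1:d^{(D_\alpha)}(t)<\varepsilon\}.
\end{align*}
The mixing times for $\TV$ and $R_\alpha$, needed only in Section \ref{sec:compare}, are defined in the same way.
\end{definition}

We shall use the abbreviations
$$g_t(x,y):=\frac{P^t(x,y)}{\pi(y)}-1,\qquad \delta_t:=\frac{\lambda_*^t}{\pmin}.$$

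\section{Properties of $D_\alpha(P^t\|\Pi)$}\label{sec:prop}

The first proposition contains all that we need from the spectrum.

\begin{proposition}[Size of $g_t$]\label{prop:norm}
For every $t\ge1$,
$$\max_{x,y}|g_t(x,y)|\le\delta_t\qquad\text{and}\qquad\sum_{x,y}\pi(x)\pi(y)g_t(x,y)^2\ge\lambda_*^{2t}.$$
\end{proposition}
\begin{proof}
By reversibility, the matrix
$$S(x,y):=\sqrt{\pi(x)\pi(y)}\,g_t(x,y)=\sqrt{\pi(x)}\,(P^t-\Pi)(x,y)\big/\sqrt{\pi(y)}$$
is symmetric. It is similar to $P^t-\Pi$, which annihilates constants and agrees with $P^t$ on functions of $\pi$-mean zero. Hence $S$ has operator norm $\lambda_*^t$. The operator norm of a matrix is at least the modulus of each entry and at most the Frobenius norm, and these are the two claims.
\end{proof}

Taylor's formula now transfers both estimates to the $\alpha$-divergence.

\begin{proposition}[Two-sided decay]\label{prop:decay}
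For every $t\ge1$,
\begin{equation}\label{eq:lower}
D_\alpha(P^t\|\Pi)\ge\frac{\alpha}{\alpha+2}\,\pmin^2\,\lambda_*^{2t}.
\end{equation}
If $\delta_t<1$ and $\alpha\delta_t<1$, then
\begin{equation}\label{eq:upper}
D_\alpha(P^t\|\Pi)\le d^{(D_\alpha)}(t)\le\frac{\delta_t}{1-\delta_t}\cdot\frac{\alpha\delta_t}{1-\alpha\delta_t}.
\end{equation}
\end{proposition}
\begin{proof}
Since $f(1)=0$ and $f''(u)=\alpha u^{\alpha-2}$, for $g>-1$ we have
$$f(1+g)=f'(1)\,g+\alpha g^2\int_0^1(1-s)(1+sg)^{\alpha-2}\,ds.$$
This also holds at $g=-1$, where the integral equals $1/\alpha$. Take $g=g_t(x,y)$ and sum against $\pi(y)$. The linear term sums to zero, so
\begin{equation}\label{eq:taylor}
\widetilde D_\alpha(P^t(x,\cdot)\|\pi)=\alpha\sum_y\pi(y)\,g_t(x,y)^2\int_0^1(1-s)\,v^{\alpha-2}\,ds,
\end{equation}
where $v:=1+sg_t(x,y)=(1-s)+sP^t(x,y)/\pi(y)$.

Let $0\le s<1$. Clearly $1-s\le v\le1/\pmin$, and thus
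$$(1-s)\,v^{\alpha-2}\ge(1-s)^{\alpha+1}\pmin^2.$$
The right side has integral $\pmin^2/(\alpha+2)$. Averaging \eqref{eq:taylor} against $\pi(x)$ and applying Proposition \ref{prop:norm} gives \eqref{eq:lower}.

In the other direction, $1-s\le v$ and $|v-1|\le\delta_t$ give
$$(1-s)\,v^{\alpha-2}\le\frac{v^\alpha}{v}\le\frac{e^{\alpha\delta_t}}{1-\delta_t}\le\frac{1}{(1-\delta_t)(1-\alpha\delta_t)}.$$
Inserting this and $g_t^2\le\delta_t^2$ into \eqref{eq:taylor} gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
The usual comparison with $\chi^2$ replaces $f''$ by its infimum over the range of the density. For $\alpha>2$, that infimum vanishes whenever $P^t$ has a zero entry. Keeping the integral and using $v\ge1-s$ is what makes \eqref{eq:lower} hold for all $\alpha$ and $t$ without a case distinction.
\end{remark}

\section{Applications}

\subsection{Spectral bounds on the $\alpha$-divergence mixing time}\label{sec:spectral}

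We can now prove the main theorem. When $\gamma_*=1$, its lower bound is read as $0$.

\begin{theorem}[{\citealp[Theorem 4.3]{WC}}]\label{thm:main}
Suppose that $P$ is irreducible, aperiodic and $\pi$-reversible, that $\alpha\in(0,1)\cup(1,+\infty)$, and that
\begin{equation}\label{eq:eps}
0<\varepsilon<\min\left\{\frac{1}{2|\alpha-1|},\frac{4\alpha}{|\alpha-1|}\right\}.
\end{equation}
Then, with $b_\alpha$ and $c_\alpha$ as in \eqref{eq:constants},
$$\frac{1}{2\ln\frac{1}{1-\gamma_*}}\ln\frac{b_\alpha\pmin^2}{\varepsilon}\le\tav{D_\alpha}\le\frac{1}{\gamma_*}\ln\frac{c_\alpha}{\pmin\,\varepsilon}.$$
\end{theorem}
\begin{proof}
\emph{Lower bound.} We have $\frac{\alpha}{\alpha+2}\ge\frac13\min\{\alpha,1\}\ge b_\alpha$. By \eqref{eq:lower}, any $t$ with $D_\alpha(P^t\|\Pi)<\varepsilon$ satisfies $b_\alpha\pmin^2\lambda_*^{2t}<\varepsilon$. Taking logarithms gives the bound.

\emph{Upper bound.} Call the claimed bound $T$, and let $t:=\lfloor T\rfloor$. By \eqref{eq:eps} we have $c_\alpha/\varepsilon>2$, so $T>\ln4$ and $t\ge1$. Applying $u\le e^{u-1}$ to $u=2\lambda_*$ and to $u=\lambda_*$, we obtain
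$$2\lambda_*^t\le e^{1-2\gamma_*}e^{-(t-1)\gamma_*}=e^{1-(t+1)\gamma_*}<3e^{-\gamma_*T}=\frac{3\pmin\,\varepsilon}{c_\alpha}.$$
It therefore suffices to check that, at any time $t$,
\begin{equation}\label{eq:criterion}
\delta_t\le\frac{3\varepsilon}{2c_\alpha}\quad\Longrightarrow\quad d^{(D_\alpha)}(t)<\varepsilon.
\end{equation}
We substitute into \eqref{eq:upper}, using \eqref{eq:constants} and \eqref{eq:eps}.
\begin{itemize}
\item If $\alpha>1$, then $\delta_t\le\alpha\delta_t<\frac38$ and $\delta_t<\frac{3\varepsilon}{4}$, so $d^{(D_\alpha)}(t)\le\frac{6\varepsilon}{5}\cdot\frac35<\varepsilon$.
\item If $\alpha<1$, then $\delta_t<\frac34$ and $\alpha\delta_t<\min\{\frac{3}{32},\frac{3\varepsilon}{16}\}$, so $d^{(D_\alpha)}(t)\le3\cdot\frac{6\varepsilon}{29}<\varepsilon$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The original proof solves for a real value of $t$ and does not discuss rounding. Working at $\lfloor T\rfloor$ confirms that the upper bound holds as stated, with no ceiling. The proof also shows that the upper bound holds for $\twc{D_\alpha}$, and that the lower bound holds for every $\varepsilon>0$ with the larger constant $\frac{\alpha}{\alpha+2}$ in place of $b_\alpha$.
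\end{remark}

\begin{remark}
The bounds \eqref{eq:lower} and \eqref{eq:upper} are both of order $\lambda_*^{2t}$. Hence, for fixed $\alpha$ and $P$ with $\lambda_*>0$,
$$\tav{D_\alpha}=\frac{\ln(1/\varepsilon)}{2\ln(1/\lambda_*)}+\mathcal{O}(1)\qquad\text{as }\varepsilon\to0,$$
so the lower bound of Theorem \ref{thm:main} has the correct leading term. The same rate is known for R\'enyi contraction coefficients \citep[Corollary 4]{VEG}.
\end{remark}

\subsection{Average and worst-case mixing times}\label{sec:compare}

Under the hypotheses of the next result, \citet[Theorem 4.4]{WC} obtain the factors $\frac{1-\gamma_*}{2}$ and $\frac{1-\gamma_*}{4}$. We obtain $\frac12$ and $\frac14$.

\begin{theorem}\label{thm:compare}
Suppose that $P$ is irreducible, aperiodic and $\pi$-reversible, and put
$$\varepsilon_0:=\min\left\{\frac{1}{2|\alpha-1|},\frac{4\alpha}{|\alpha-1|},\frac{|\alpha-1|\pmin^6}{128\alpha},\frac{\alpha|\alpha-1|\pmin^6}{2048}\right\}.$$
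\begin{enumerate}[label=(\roman*).,ref=(\roman*)]
\item\label{it:tv} If $\varepsilon<\pmin^3/4$, then $\frac12\twc{\TV}\le\tav{\TV}\le\twc{\TV}$.
\item\label{it:d} If $\varepsilon<\varepsilon_0$, then $\frac14\twc{D_\alpha}\le\tav{D_\alpha}\le\twc{D_\alpha}$.
\item\label{it:r} If $\varepsilon<\psi(\varepsilon_0)$, then $\frac14\twc{R_\alpha}\le\tav{R_\alpha}\le\twc{R_\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All these times are finite because $g_t\to0$. The right-hand inequalities hold because an average is at most a maximum.

Item \ref{it:tv}: Let $t:=\tav{\TV}$, so that $d^{(\TV)}(t)<\varepsilon/\pmin$. The largest absolute row sum of $P^t-\Pi$ is $2d^{(\TV)}(t)$. This matrix norm is submultiplicative and $P^{2t}-\Pi=(P^t-\Pi)^2$, so
$$d^{(\TV)}(2t)\le2\,d^{(\TV)}(t)^2<\frac{2\varepsilon^2}{\pmin^2}<\varepsilon.$$

Item \ref{it:d}: Let $t:=\tav{D_\alpha}$. Squaring \eqref{eq:lower} gives
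$$\delta_{4t}=\frac{\lambda_*^{4t}}{\pmin}<\frac{9\varepsilon^2}{\min\{\alpha,1\}^2\,\pmin^5}\le\frac{9\varepsilon}{64c_\alpha},$$
where the last step uses the third entry of $\varepsilon_0$ if $\alpha>1$ and the fourth if $\alpha<1$. By \eqref{eq:criterion}, $d^{(D_\alpha)}(4t)<\varepsilon$.

Item \ref{it:r}: The function $\psi$ is continuous and strictly increasing, with $\psi(0)=0$. The two $R_\alpha$ mixing times at level $\varepsilon$ thus equal the two $D_\alpha$ mixing times at level $\psi^{-1}(\varepsilon)<\varepsilon_0$, and item \ref{it:d} applies.
\end{proof}

\begin{remark}
The threshold on $\varepsilon$ in item \ref{it:tv} has to depend on the chain. For fixed $\varepsilon$, the ratio of the worst-case to the average total variation mixing time is unbounded, even on two states \citep[Proposition 2.1]{WA}.
\end{remark}

\end{document}
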